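\documentclass[11pt]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ghat}{\widehat g}

\title{\bfseries Rational Approximation of Fractional Memory:\\
A Short Proof of the Geometric and\\ Root-Exponential Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model with finitely many states replaces the fractional memory
symbol $(\xi+\theta)^{\alpha-1}$ by a rational function.
Herrera-Mar\'in showed that the best error is geometric in the number of
poles on a bounded window and root-exponential on the half-line. That proof
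uses quadrature estimates on Bernstein ellipses and takes its lower bound
from Stahl's theorem. We derive the whole result, with better upper bounds,
from Euler's beta integral and two short lemmas. Both upper bounds come from
one identity for Gauss quadrature. The lower bound comes from writing Euler's
integral at the two exponents $s=1-\alpha$ and $s+i\pi/h$. The corresponding
powers differ by alternating signs on the grid $e^{jh}$, and the triangle
inequality finishes the argument. No result on best rational approximation
is used.
\end{abstract}

\section{Introduction}

Pole--residue layers and linear state-space models have rational transfer
functions. Tempered fractional memory has the symbol
\[
\ghat(\xi)=(\xi+\theta)^{\alpha-1},\qquad 0<\alpha<1,\quad\theta>0,
\]
so such models can only approximate it. In a study of fractional Laplace
neural operators, Herrera-Mar\'in \cite[Theorem~4.3]{herrera} determined how
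the error depends on the number $N$ of poles. This is the main quantitative
theorem of that paper and the one with a substantial proof.

The proof in \cite{herrera} has three parts. On a window, it bounds a
Gauss--Jacobi error through Chebyshev coefficients on a Bernstein ellipse.
On the half-line, it splits an integral into an initial block, dyadic blocks
and a tail, and estimates each kind separately. For the lower bound, it cites
the asymptotic formula to which Stahl's 66-page paper \cite{stahl2003} is
devoted.

Our starting point is Euler's integral
\begin{equation}\label{eq:euler}
x^{-z}=\frac{\sin\pi z}{\pi}\int_0^\infty\frac{t^{-z}}{x+t}\,dt,
\qquad x>0,\quad 0<\Re z<1,
\end{equation}
which is the formula $B(1-z,z)=\pi/\sin\pi z$ after the substitution $t=xy$.
For real $z$ it is the usual source of positive approximants. We use it for
complex $z$ as well. Adding $i\pi/h$ to $z$ makes the left side alternate on
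the grid $e^{jh}$ and leaves the modulus of the integrand unchanged. This is
enough to replace Stahl's theorem.

\subsection{Contributions}

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=1.05cm,itemsep=2pt]
\item \textbf{An elementary lower bound} (Lemma~\ref{lem:lower}).
Partial fractions and \eqref{eq:euler} give an explicit bound for every
degree and for arbitrary complex poles. The location of the poles plays no
role.
\item \textbf{Both upper bounds from one identity} (Lemma~\ref{lem:upper}).
The window and the half-line correspond to two choices of polynomials in a
classical quadrature estimate, which we prove in a few lines.
\item \textbf{Two supplements} (Corollary~\ref{cor:count} and
Proposition~\ref{prop:sharp}). The same arguments give the order of the pole
count jointly in the tolerance and the window, and a lower bound within an
absolute factor of Stahl's asymptotic value.
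\end{enumerate}

\subsection{Related work}

\emph{Lower bounds for powers.} Newman \cite{newman} discovered the
root-exponential rate for $|x|$. For $u^s$ on $[0,1]$, Gonchar
\cite{gonchar} proved a lower bound $e^{-(4\pi+o(1))\sqrt{sN}}$. Ganelius
\cite{ganelius} and Vyacheslavov \cite{vyacheslavov} improved it to
$c(s)e^{-2\pi\sqrt{sN}}$. Stahl \cite{stahl1993,stahl2003} showed by
potential theory that the best error is asymptotic to
\begin{equation}\label{eq:stahl}
4^{1+s}\,|\sin\pi s|\,e^{-2\pi\sqrt{sN}}.
\end{equation}
This history follows \cite{stahl1993}. The half-line rates below are
therefore known, and our contribution is their proof.

\emph{Markov functions.} Lemma~\ref{lem:upper} belongs to the theory of
multipoint Pad\'e approximation of Gonchar and L\'opez \cite{gl}. It is the
case of double interpolation points in Beckermann, Bisch and Luce
\cite[(2.4)--(2.5)]{bbl}, where Chebyshev polynomials are also used as test
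functions. The product over geometrically spaced points that we insert into
it is a version of Newman's.

\emph{Annihilating functionals.} Obtaining positivity from a squared
denominator is a standard device for Markov functions; see
\cite[Section~2]{bbl}. A close recent relative of our lower bound is Darrow's
argument for exponential sums \cite[Theorem~3.1]{darrow}. It also uses a
functional that annihilates the approximant and has a nonnegative transform.
It then estimates a product over the fitted rates by Jensen's inequality and
an integration over scales. We avoid estimates of this kind by evaluating the
functional on a complex power. We have not seen that step elsewhere.

\subsection{Notation and organization}

We write $s=1-\alpha$ and $G=\ghat(0)=\theta^{\alpha-1}$, and $N\ge1$ is an
integer. Section~\ref{sec:classes} defines the approximation classes,
Section~\ref{sec:rates} states the results, and
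Section~\ref{sec:discussion} discusses their scope. The theorem is proved in
Appendix~\ref{app:main} and the two supplements in Appendix~\ref{app:rest}.

\section{The rational classes}\label{sec:classes}

\begin{definition}[Free and positive approximants]
Let $\mathcal R_N$ consist of the quotients of complex polynomials of degree
at most $N$. Let $\mathcal S_N^+\subset\mathcal R_N$ consist of the sums
$\sum_{k=1}^N\beta_k/(\xi+r_k)$ with $\beta_k\ge0$ and $r_k>0$. The best
uniform errors for $\ghat$ on an interval $I$ from these two classes are
$E_N(I)\le E_N^+(I)$.
\end{definition}

\begin{definition}[Gauss--Jacobi approximant]\label{def:gj}
Let $v_k$ and $\gamma_k$ be the nodes and weights of the $N$-point Gauss rule
for $\pi^{-1}\sin(\pi\alpha)\,v^{-\alpha}(1-v)^{\alpha-1}dv$ on $(0,1)$. As
in \cite{herrera}, put
\[
H_N(\xi)=\theta^\alpha\sum_{k=1}^N\frac{\gamma_k}{\theta+\xi v_k}.
\]
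\end{definition}

We work in the variable $x=1+\xi/\theta$, in which $\ghat=Gx^{-s}$. If
$S(x)=\sum_k b_k/(x+t_k)$ with $b_k,t_k>0$, then $GS\in\mathcal S_N^+$, with
\begin{equation}\label{eq:scale}
\beta_k=\theta^\alpha b_k>0,\qquad r_k=\theta(1+t_k)>\theta.
\end{equation}
M\"obius substitutions preserve $\mathcal R_N$. Hence $E_N([0,\infty))/G$ is
the best error for $x^{-s}$ on $[1,\infty)$. Under
$u=1/x=\theta/(\xi+\theta)$, it is also the best error for $u^{1-\alpha}$ on
$[0,1]$.

\section{The rates of rational approximation}\label{sec:rates}

\begin{theorem}[Rates on windows and on the half-line]\label{thm:main}
The following hold for all $0<\alpha<1$, $\theta>0$ and $N\ge1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.85cm]
\item \textup{(Compact windows.)} The approximant $H_N$ lies in
$\mathcal S_N^+$, with $\beta_k>0$ and $r_k>\theta$. For $\Xi>0$, put
$\tau=\theta/\Xi$ and $\rho_0=1+2\tau+2\sqrt{\tau(1+\tau)}$. Then
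\[
E_N^+([0,\Xi])\le\max_{[0,\Xi]}|\ghat-H_N|\le4G\rho_0^{-2N}.
\]
\item \textup{(Half-line.)} With $c_1=\sqrt{2(\log3)(\log2)s}$,
\[
G\sin(\pi s)\,e^{-2\pi\sqrt{s(2N+1)}}
\le E_N([0,\infty))\le E_N^+([0,\infty))
\le9G\,e^{-\sqrt2\,c_1\sqrt N}.
\]
In particular, the logarithms of both errors are $\asymp-\sqrt N$ as
$N\to\infty$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~4.3]{herrera}. The window bound there is
$8G\rho'^{-2N}/(1-\rho'^{-1})$, with
$\rho'=1+\tau+\sqrt{\tau(2+\tau)}<\rho_0$. The half-line upper bound there is
$Ce^{-c_1\sqrt N}$. That theorem also comments on how the pole count depends
on the tolerance and the window. The next statement quantifies this
dependence from both sides.

\begin{corollary}[Pole count]\label{cor:count}
Let $\Xi\ge\theta$ and $0<\varepsilon\le\frac12\sin^4(\pi s)$. The least
$N\ge1$ with $E_N^+([0,\Xi])\le G\varepsilon$ is within absolute constant
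factors of
\[
\log\frac1\varepsilon\cdot
\min\Big\{\log\Big(1+\frac\Xi\theta\Big),\ \frac1s\log\frac1\varepsilon\Big\}.
\]
The same holds with $E_N$ in place of $E_N^+$.
\end{corollary}

The theorem requires only a root-exponential lower bound. The method also
reaches the optimal exponent, at the price of one use of Cauchy's formula.

\begin{proposition}[Lower bound with the optimal exponent]\label{prop:sharp}
For every $N\ge1$,
\[
E_N([0,\infty))\ge16^{-s}\,G\sin(\pi s)\,e^{-2\pi\sqrt{s(N+1/2)}}.
\]
\end{proposition}

\section{Discussion and limitations}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses \eqref{eq:euler}, polynomial
algebra and the defining formulas of the Chebyshev polynomials. Compared with
\cite{herrera}, it dispenses with Bernstein ellipses, the decay of Chebyshev
coefficients, the block decomposition of the integral and Stahl's theorem.
Our half-line approximant is still dyadic, but it is a different one: it
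comes from a single Gauss rule whose weight has poles at $-2,-8,-32,\dots$.

We do not recover the limit constant in \eqref{eq:stahl}, which
\cite[Theorem~4.3]{herrera} does not assert. Proposition~\ref{prop:sharp}
falls short of it asymptotically by the factor $4\cdot64^s<256$. We have not
optimized the upper exponent $\sqrt2\,c_1$. The other theorems of
\cite{herrera}, on representation, critical asymptotics, stability and
transfer, have short separate proofs there and are not treated here.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $d\mu(t)=\pi^{-1}\sin(\pi s)\,t^{-s}dt$ on $(0,\infty)$, so that
$x^{-s}=\int d\mu(t)/(x+t)$.

\begin{lemma}[One Gauss rule]\label{lem:upper}
Let $Q(t)=\prod_{k=1}^N(t+a_k)$ with all $a_k>0$. There is a measure
$\nu=\sum_{k=1}^Nb_k\delta_{t_k}$, with $b_k,t_k>0$, such that
\begin{equation}\label{eq:gauss}
\int\frac F{Q^2}\,d\nu=\int\frac F{Q^2}\,d\mu
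\qquad\text{for all polynomials $F$ of degree $<2N$.}
\end{equation}
Put $S(x)=\sum_kb_k/(x+t_k)$. If $P$ is a real polynomial of degree at most
$N$ with $|P|\le Q$ on $(0,\infty)$, then
\[
0\le x^{-s}-S(x)\le x^{-s}\,\frac{Q(-x)^2}{P(-x)^2}
\qquad\text{whenever $x>0$ and $P(-x)\ne0$.}
\]
\end{lemma}

\begin{proof}
Formula \eqref{eq:gauss} is Gauss quadrature for $d\mu/Q^2$. We recall the
construction, which needs only the moments of order less than $2N$, and these
are finite. Let $\omega$ be the monic polynomial of degree $N$ orthogonal to
all lower degrees. It changes sign at $N$ points $t_k>0$, since otherwise its
product with some nonzero polynomial of lower degree would have one sign.
Division by $\omega$ shows that the interpolatory rule at the $t_k$ is exact
below degree $2N$. Testing it on the squared Lagrange polynomials shows that
its weights are positive.

Now let $P$ be any real polynomial of degree at most $N$ with $P(-x)\ne0$,
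and put $\kappa=Q(-x)/P(-x)$. Then $F(t)=(Q(t)^2-\kappa^2P(t)^2)/(x+t)$ is a
polynomial of degree less than $2N$, and \eqref{eq:gauss} reads
\[
x^{-s}-S(x)=\kappa^2\int\frac{P(t)^2}{Q(t)^2}\,\frac{d\mu(t)-d\nu(t)}{x+t}.
\]
For $P=\omega$ the $\nu$-integral vanishes, which gives the first inequality.
For $|P|\le Q$, discarding the $\nu$-integral gives the second.
\end{proof}

\begin{lemma}[Two exponents]\label{lem:lower}
Let $h>0$, $M=2N+1$ and $x_j=e^{jh}$ for $0\le j\le M$. For every
$R\in\mathcal R_N$ that is finite at these points, there is a $j$ with
\[
|x_j^{-s}-R(x_j)|\ge\frac{\sin\pi s}{\cosh(\pi^2/h)}\,x_j^{-s}.
\]
\end{lemma}

\begin{proof}
Write $R=p/q$ in lowest terms, and let $\bar q$ be $q$ with conjugated
coefficients. Put
\[
d_j=\prod_{k\ne j}(x_k-x_j)^{-1},\qquad w_j=d_j\,|q(x_j)|^2,
\]
so that $(-1)^jw_j>0$. For a polynomial $F$ of degree at most $2N$, partial
fractions give
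\[
\sum_j\frac{d_jF(x_j)}{x_j+t}=\frac{F(-t)}{\prod_j(x_j+t)},
\]
and the right side is $O(t^{-2})$ as $t\to\infty$. First take $F=q\bar q$.
Then take $F=p\bar q$, multiply by $t$ and let $t\to\infty$. We obtain
\begin{equation}\label{eq:weights}
W(t):=\sum_j\frac{w_j}{x_j+t}\ge0\quad(t>0),
\qquad\sum_jw_jR(x_j)=0.
\end{equation}
By \eqref{eq:weights} and Euler's integral at the exponent $s$,
\begin{equation}\label{eq:real}
\sum_jw_j\big(x_j^{-s}-R(x_j)\big)
=\frac{\sin\pi s}{\pi}\int_0^\infty t^{-s}W(t)\,dt.
\end{equation}
At the exponent $z=s+i\pi/h$ we have $x_j^{-z}=(-1)^jx_j^{-s}$ and
$|\sin\pi z|\le\cosh(\pi^2/h)$. Since $W\ge0$,
\begin{equation}\label{eq:complex}
\sum_j|w_j|\,x_j^{-s}
=\frac{\sin\pi z}{\pi}\int_0^\infty t^{-z}W(t)\,dt
\le\frac{\cosh(\pi^2/h)}{\pi}\int_0^\infty t^{-s}W(t)\,dt.
\end{equation}
Comparing \eqref{eq:real} with \eqref{eq:complex} gives
\[
\sum_j|w_j|\,|x_j^{-s}-R(x_j)|
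\ge\frac{\sin\pi s}{\cosh(\pi^2/h)}\sum_j|w_j|\,x_j^{-s},
\]
so the asserted inequality holds for at least one $j$.
\end{proof}

\subsection*{Part (i): compact windows}

Apply Lemma~\ref{lem:upper} with
\[
Q(t)=(1+t)^N,\qquad P(t)=(1+t)^N\,T_N\Big(\frac{1-t}{1+t}\Big),
\]
where $T_N$ is the Chebyshev polynomial. For $0<\xi\le\Xi$ we have
$(x+1)/(x-1)\ge1+2\tau=\frac12(\rho_0+\rho_0^{-1})$, and hence
\[
\Big|\frac{P(-x)}{Q(-x)}\Big|=T_N\Big(\frac{x+1}{x-1}\Big)\ge\frac{\rho_0^N}2.
\]
Thus $0\le x^{-s}-S(x)\le4\rho_0^{-2N}$ on the window, including $\xi=0$ by
continuity.

It remains to identify $S$. In the variable $v=1/(1+t)$, the functions
$F/Q^2$ in \eqref{eq:gauss} form the span of $v,\dots,v^{2N}$, and $v\,d\mu$
is the Jacobi measure of Definition~\ref{def:gj}. So $v_k=1/(1+t_k)$ and
$\gamma_k=b_kv_k$ are its Gauss nodes and weights. Since
$b_k/(x+t_k)=\theta\gamma_k/(\theta+\xi v_k)$, we have $GS=H_N$. The claims
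about residues and poles follow from \eqref{eq:scale}.

\subsection*{Part (ii): half-line}

\emph{Lower bound.} By Lemma~\ref{lem:lower}, every $R\in\mathcal R_N$
without poles on $[1,\infty)$ satisfies
\[
\sup_{x\ge1}|x^{-s}-R(x)|\ge\sin(\pi s)\,e^{-\pi^2/h-sMh}.
\]
Take $h=\pi/\sqrt{sM}$.

\emph{Upper bound.} Let $m,n\ge0$ be integers with $mn\le N$. As the $a_k$,
take each of the $m$ numbers $2,8,\dots,2^{2m-1}$ with multiplicity $n$, and
set any remaining ones equal to $1$. Lemma~\ref{lem:upper} with
$P(t)=\prod_k(t-a_k)$ gives
\begin{equation}\label{eq:dyadic}
0\le x^{-s}-S(x)\le x^{-s}\prod_k\Big(\frac{x-a_k}{x+a_k}\Big)^2
\le\begin{cases}9^{-n},&1\le x<4^m,\\ 4^{-sm},&x\ge4^m.\end{cases}
\end{equation}
Indeed, no factor exceeds $1$. In the first case $x\in[a/2,2a]$ for one of
the $m$ numbers $a$, so $n$ of the factors are at most $1/9$.

Put $L=\sqrt{sN\log4\,\log9}=\sqrt2\,c_1\sqrt N$, and choose
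$n=\lfloor L/\log9\rfloor$ and $m=\lfloor L/(s\log4)\rfloor$. Then
$mn\le N$, and both bounds in \eqref{eq:dyadic} are at most $9e^{-L}$. \qed

\section{Remaining proofs}\label{app:rest}

\subsection*{Corollary \ref{cor:count}}

Put $X=1+\Xi/\theta$, $\ell=\log(1/\varepsilon)$ and
$\Lambda=\min\{\log X,\ell/s\}$. Both $\ell$ and $\Lambda$ are at least
$\log2$.

In \eqref{eq:dyadic} take $n=\lceil\ell/\log9\rceil$ and
$m=\lfloor\Lambda/\log4\rfloor+1$. Then $9^{-n}\le\varepsilon$, and either
$4^m>X$ or $4^{-sm}\le\varepsilon$. So $mn=O(\ell\Lambda)$ poles with
positive residues suffice.

Conversely, suppose that $E_N([0,\Xi])\le G\varepsilon$. Apply
Lemma~\ref{lem:lower} with $h=\Lambda/(2M)$. The points $x_j$ lie in $[1,X]$
and satisfy $x_j^{-s}\ge e^{-\ell/2}$. Also $\sin\pi s\ge e^{-\ell/4}$.
Therefore
\[
e^{-\ell}\ge e^{-3\ell/4-2\pi^2M/\Lambda},
\]
which gives $3N\ge M\ge\ell\Lambda/(8\pi^2)$. \qed

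\subsection*{Proposition \ref{prop:sharp}}

The sign pattern of the $w_j$ and the formulas \eqref{eq:weights} and
\eqref{eq:real} hold for any points $0<x_0<\dots<x_M$. We use the tapered
spacing familiar from near-best approximants \cite{tnw}. Accordingly, we
replace the complex power by a function whose phase is quadratic in the
logarithm; such a phase is used for quadrature in \cite[Lemma~3.3]{darrow}.
With principal branches, let
\[
\phi(y)=(1+\sqrt y)^{-4s}\cos\Big(\frac s{2\pi}\log^2y\Big),
\qquad y\in\mathbb C\setminus(-\infty,0].
\]
The argument of the cosine has imaginary part of modulus at most
$s\,\big|\log|y|\big|$. So the cosine has modulus at most
$|y|^{-s}\max\{1,|y|\}^{2s}$. Since $\Re\sqrt y\ge0$, we also have
$|1+\sqrt y|^2\ge\max\{1,|y|\}$. Hence $|\phi(y)|\le|y|^{-s}$.

Put $X=\exp(\pi\sqrt{2M/s})$, and apply Cauchy's formula to
$\phi(\,\cdot\,/X)$ on a keyhole contour around the negative axis. The
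contributions of both circles tend to zero because $0<s<1$. This leaves
\[
\phi(x/X)=\frac1\pi\int_0^\infty\frac{\psi(t)}{x+t}\,dt\quad(x>0),
\qquad|\psi(t)|\le X^st^{-s},
\]
where $2i\psi(t)=\phi(-t/X-i0)-\phi(-t/X+i0)$.

Take $x_j=X\exp(-\pi\sqrt{2(M-j)/s})$, so that $1=x_0<\dots<x_M=X$. At
$y=x_j/X$ the cosine equals $(-1)^{M-j}$ and the other factor is at least
$16^{-s}$. For $R\in\mathcal R_N$ without poles on $[1,\infty)$, formulas
\eqref{eq:weights} and \eqref{eq:real} now give
\begin{align*}
16^{-s}\sum_j|w_j|
&\le\Big|\sum_jw_j\,\phi(x_j/X)\Big|
\le\frac{X^s}\pi\int_0^\infty t^{-s}W(t)\,dt\\
&\le\frac{X^s}{\sin\pi s}\,\sup_{x\ge1}|x^{-s}-R(x)|\,\sum_j|w_j|.
\end{align*}
Finally, $X^s=e^{2\pi\sqrt{s(N+1/2)}}$. \qed

\end{document}
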